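# Optimal assignment of demands to the leaves of rooted trees

Claude

*Autonomous unpublished manuscript*

**Abstract** Weights are placed on the nodes of a rooted tree so that their sum, or their product, along each root-to-leaf path equals the demand at the leaf. When the demands may be permuted among the $n$ leaves, monotonic order is known to minimize the total weight in balanced binary trees under sum constraints. We prove that it is optimal in every level-regular tree, for all convex costs that depend only on the level. This includes the true optimum under product constraints, which the earlier argument does not cover. Neither regularity nor convexity can be dropped. For trees with at most $d$ sons per node, sum constraints, and total weight as the cost, we obtain approximation ratio $1+(d-1)(\log_d n)/C$ in time $n^{O(C)}$ for every integer $C\ge1$. For fixed $d$ this gives ratio $1+\varepsilon\log n$ in polynomial time and ratio $1+\varepsilon$ in quasi-polynomial time. Under the Exponential Time Hypothesis, ratio $o(\log n)$ is impossible in polynomial time, even for binary trees. NP-hardness of approximation is also shown for unbounded degrees, and for product constraints in irregular trees.

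**Keywords** Weight allocation · Leaf assignment · Rearrangement · Approximation algorithm · Clock-tree · Amplifier-tree

## 1 Motivations

A delay element inside a clock-tree serves every module below it (Kim et al. 2013). Likewise, an amplifier inside the input network of an analog-to-digital converter serves every output below it (Jiren and Piper 1999). Delays add along a path and amplifications multiply. In both settings the designer chooses the elements at the nodes (the *allocation*), and may also choose which leaf supplies which demand (the *assignment*).

Wimer (2016) introduced the common model. For sum constraints he gave a linear-time allocation algorithm and showed that monotonic assignment is optimal in balanced binary trees. He also asserted that monotonic assignment is optimal in general trees and under product constraints. Section 2 shows that the assertion for general trees is false, and that his two lemmas on products are false as stated.

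Halman and Wimer (2019) treated product allocation by dynamic programming. Halman and Wimer (2021) gave a hardness result and an approximation scheme for sum constraints with nonlinear monotone costs. Sadov (2021) studied sums under product constraints, including constraints on trees. To our knowledge these works keep the assignment fixed. We have not consulted the full texts of the first two, and claim no priority for Example 1 below.

This paper extends the optimality theorem and determines what replaces it where it fails.

* Monotonic assignment is optimal in all level-regular trees and for all level-dependent convex costs, product constraints included. Among trees whose leaves share a level, only level-regular trees have an assignment that is optimal for all demands and all such costs (Sect. 3).
* For total weight under sum constraints in arbitrary trees, we give a trade-off between running time and approximation ratio. For bounded degrees it yields a quasi-polynomial approximation scheme (Sect. 4).
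* Under the Exponential Time Hypothesis (ETH), the best polynomial-time ratio for that problem in trees of bounded degree has order $\log n$. A suitably drawn monotonic assignment attains this order. For unbounded degrees, ratio $n^{1-\varepsilon}$ is NP-hard (Sect. 5).
* Under product constraints in arbitrary trees, even a ratio exponential in the size of the tree is NP-hard (Sect. 6).

## 2 Weight allocation subject to sum and product constraints

Let $T$ be a rooted tree with leaves $\mu_1,\dots,\mu_n$ from left to right, $n\ge2$. The root is at level 0. Let $0\le\delta_1\le\dots\le\delta_n$ be the demands. An assignment is a permutation $\pi$ that gives $\delta_{\pi(i)}$ to $\mu_i$. The identity $\pi^{\rm id}$ is the *monotonic* assignment.

For weights $w(v)\ge0$, let $y(v)$ be the sum of the weights on the path from the root to $v$, both ends included. We call $w$ an allocation for $\pi$ if $y(\mu_i)=\delta_{\pi(i)}$ for all $i$. Given functions $f_\ell:[0,\infty)\to\mathbb R\cup\{+\infty\}$, its cost is

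$$\Delta(w)=\sum_{v\in T}f_{\mathrm{level}(v)}(w(v)).\tag{1}$$

The cost of $\pi$ is the infimum of (1) over its allocations.

The *sum problem* is the case $f_\ell(x)=x$, and we then write $\Delta^+(\pi)$ for the cost of $\pi$. In the *product problem*, weights and demands are at least 1, the product along each path must equal the demand, and the total weight is minimized. After taking logarithms, this is the case $f_\ell(x)=e^x$.

Wimer's allocations $w^+$ and $w^\bullet$ make the path sum, respectively the path product, at each node equal to the smallest demand below it. His Lemma 3 states that $w^\bullet$ is optimal, and his Lemma 4 that $\pi^{\rm id}$ minimizes the cost of $w^\bullet$.

*Example 1.* Take a root with two leaves, both of demand $R^2$. Then $w^\bullet$ costs $R^2+2$, whereas weight $R$ on all three nodes costs $3R$. So $w^\bullet$ can be worse than the optimum by any factor.

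*Example 2.* Take the balanced binary tree with eight leaves and demands $1,3,\dots,3^7$. Summing by levels from the root, $w^\bullet$ costs $1+82+20+16=119$ in monotonic order. In the order $1,3,9,81,27,243,729,2187$ it costs $1+28+38+28=95$.

The product case therefore needs a proof that does not rely on $w^\bullet$. The allocation $w^+$ is optimal, and we need a formula for its cost.

A *subtree* consists of a node and all its descendants. We identify it with its set of leaves, and call their number its *size*. The *blocks* of a leaf set $S$ are the maximal subtrees contained in $S$. Let $c(S)$ be their number. This is also the least number of subtrees with union $S$, so

$$c(S\cup S')\le c(S)+c(S').\tag{2}$$

Let $S_k=\{\mu_i:\pi(i)>n-k\}$ be the leaves receiving the $k$ largest demands. Assignments correspond to chains $\emptyset=S_0\subset S_1\subset\dots\subset S_n$ with $|S_k|=k$. Put $\delta_0=0$ and $g_k=\delta_{n-k+1}-\delta_{n-k}\ge0$.

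**Lemma 1** *For every tree and every assignment,*

$$\Delta^+(\pi)=\sum_{k=1}^n g_k\,c(S_k).\tag{3}$$

*Proof* Say that $v$ covers $t\ge0$ if $y(v)-w(v)\le t<y(v)$. The total weight is the integral over $t$ of the number of nodes covering $t$. The path to a leaf contains exactly one such node if its demand exceeds $t$, and none otherwise. For $\delta_{n-k}\le t<\delta_{n-k+1}$, the subtrees of these nodes therefore partition $S_k$, so there are at least $c(S_k)$ of them. Under $w^+$ they are exactly the blocks of $S_k$, and no node covers $t\ge\delta_n$. □

*Example 3.* Let the root have two sons. Let each of these have one son carrying two leaves and one son carrying three leaves. The demands are six 0s, two 1s and two 2s, so $\Delta^+=c(S_2)+c(S_4)$. Putting the 2s on one pair of leaves and the 1s on the other pair costs $1+2=3$. A monotonic assignment costs $1+3$ if the drawing ends with a pair, and $2+2$ if it ends with a triple. Thus it is not optimal in any drawing of this tree.

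## 3 Optimizing the assignment of demands in level-regular trees

Call $T$ *level-regular* if all leaves have the same level and any two nodes of the same level have equally many sons. The number of sons may vary between levels.

Given an allocation $w$ for any assignment, sort its path sums $y(v)$ separately within each level, in nondecreasing order from left to right. Call the result $y^*$. Let $p(v)$ be the parent of $v$, and set $w^*(v)=y^*(v)-y^*(p(v))$. The root keeps its weight.

The analysis uses the classical exchange argument behind the inequality of Lorentz (1953). For other rearrangement inequalities on trees, see Pruss (1998) and Steinerberger (2022).

**Theorem 1** *Let $T$ be level-regular. Then $w^*$ is an allocation for $\pi^{\rm id}$. For every level $\ell$ and every convex $f:[0,\infty)\to\mathbb R\cup\{+\infty\}$,*

$$\sum_{\mathrm{level}(v)=\ell}f(w^*(v))\le\sum_{\mathrm{level}(v)=\ell}f(w(v)).\tag{4}$$

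*Hence $\pi^{\rm id}$ is optimal whenever all $f_\ell$ are convex. In particular, it is optimal for both the sum problem and the product problem.*

*Proof* The leaves form one level, so $y^*(\mu_i)=\delta_i$. For $\ell=0$ there is nothing to prove.

Fix $\ell\ge1$ and consider the pairs $(y(p(v)),y(v))$ for $v$ at level $\ell$. In each pair the second entry is at least the first. Suppose two pairs are $(a,b')$ and $(a',b)$ with $a<a'$ and $b<b'$. The numbers $b-a$ and $b'-a'$ lie between $b-a'\ge0$ and $b'-a$, and have the same sum as these two. They are therefore nonnegative, and convexity gives

$$f(b-a)+f(b'-a')\le f(b-a')+f(b'-a).$$

Replace the two pairs by $(a,b)$ and $(a',b')$. This strictly increases the sum of the products of the entries, so only finitely many replacements are possible. At the end, the sorted first entries are paired with the sorted second entries. All differences are still nonnegative, and the sum of their $f$-values has not increased.

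The sorted second entries are the values $y^*(v)$ from left to right. By regularity, every node of level $\ell-1$ contributes its value to the first entries equally often. The sorted first entries are therefore the values $y^*(p(v))$ from left to right. The final differences are thus the weights $w^*(v)$, which proves $w^*\ge0$ and (4). □

The joint problem therefore reduces to sorting and one convex program. Infinite costs allow each level to have its own lower and upper bounds on the weights. Since $w^*$ is integral whenever $w$ is, monotonic assignment also remains optimal when the weights in (1) must be integers.

Both hypotheses of Theorem 1 are needed.

**Lemma 2**

*(a) Suppose all leaves of $T$ have the same level, but $T$ is not level-regular. Then no single permutation is optimal for all demands and all costs $f_\ell(x)=\lambda_\ell x$ with $\lambda_\ell\in\{0,1\}$.*

*(b) Let $f:[0,\infty)\to\mathbb R$ be nondecreasing and not convex. In the balanced binary tree with four leaves, there are demands and convex $f_0,f_1$ for which $\pi^{\rm id}$ is not optimal with $f_2=f$.*

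*Proof* (a) Some level $\ell$ has nodes $u,u'$ with subtrees of different sizes, since otherwise $T$ would be level-regular. Put $\lambda_j=0$ for $j\le\ell$ and $\lambda_j=1$ for $j>\ell$. Number the nodes of level $\ell$ from 1 to $m$, and create one demand of value $i$ for each leaf below the $i$th node.

The optimal cost is 0. An assignment of cost 0 is constant below each node of level $\ell$. As there are $m$ distinct values, each value then occupies exactly one of these $m$ subtrees. Number $u$ first in one instance and $u'$ first in another. A permutation optimal for both would place $\delta_1$ in a level-$\ell$ subtree having both the size of $u$ and the size of $u'$. This is impossible.

(b) A nondecreasing midpoint-convex function is convex. So there are $0<s\le b$ with $2f(b)>f(b-s)+f(b+s)$. Let $f_0=0$, and let $f_1$ be 0 on $[0,s]$ and $+\infty$ elsewhere. Take the demands $0,b,b+s,b+s$.

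The demand 0 forces weight 0 on the root and on its own parent. Thus $\pi^{\rm id}$ costs at least $f(0)+3f(b)$. The order $0,b+s,b,b+s$, with weight $s$ on the right son of the root, costs $f(0)+f(b+s)+f(b-s)+f(b)$, which is smaller. □

## 4 Optimizing the assignment in arbitrary trees subject to sum constraints

We now minimize (3) in an arbitrary tree. Contracting nodes with one son does not change $c$, so assume that there are none. Then $T$ has fewer than $2n$ nodes. Let $d$ be the largest number of sons, and put

$$\Lambda=(d-1)\log_d n\ge1 .$$

For binary trees, $\Lambda=\log_2 n$.

The *heavy-first order* lists the leaves depth-first, visiting the sons of each node in nonincreasing order of size. The following bound is the usual light-edge count, akin to the register bound of Sethi and Ullman (1970).

**Lemma 3** *Every prefix $R$ of the heavy-first order of any subtree satisfies $c(R)\le\Lambda$.*

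*Proof* If $R$ is the whole subtree, then $c(R)=1$. Otherwise follow the path from the root of the subtree to its first leaf outside $R$. Suppose this path takes the $r_1$th son, then the $r_2$th son, and so on. The earlier siblings along the path have union $R$, so $c(R)\le\sum_i(r_i-1)$.

An $r$th son has at most a fraction $1/r$ of its parent's leaves, so $\prod_i r_i\le n$. By concavity, $r-1\le(d-1)\log_d r$ for $1\le r\le d$. Summing gives the claim. □

The next lemma connects any two nested sets at the price of one additive $\Lambda$.

**Lemma 4** *Let $S\subset S'$ be leaf sets. In polynomial time one can order the leaves of $S'\setminus S$ so that, when they are added to $S$ one at a time, every set $R$ that occurs satisfies*

$$c(R)\le\max\{c(S),c(S')\}+\Lambda .$$

*Proof* List the blocks of $S'$ as $X_1,\dots,X_m$, with those that meet $S$ first. Fill them in turn, each in heavy-first order, skipping leaves already present. Put $Y_i=S\cup X_1\cup\dots\cup X_i$.

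Every block of $S$ lies in one block of $S'$. If $X_1,\dots,X_i$ all meet $S$, each of them absorbs at least one block of $S$, so $c(Y_i)\le c(S)$. Otherwise $Y_i=X_1\cup\dots\cup X_i$, and $c(Y_i)\le c(S')$. Every set that occurs is the union of some $Y_i$ and a prefix of $X_{i+1}$. Now apply (2) and Lemma 3. □

Fix an integer $C\ge1$. Algorithm $\mathcal A_C$ builds an acyclic directed graph whose vertices are the leaf sets $S$ with $c(S)\le C$. There is an arc from $S$ to $S'$ whenever $S\subsetneq S'$. Its length is

$$\sum_{k=|S|+1}^{|S'|}g_k\,c(R_k),$$

where $R_k$ is the set of size $k$ produced by Lemma 4 for this pair. The algorithm finds a shortest path from $\emptyset$ to the set of all leaves, and concatenates the chains of its arcs. By Lemma 1, the resulting assignment costs exactly the length of the path.

**Theorem 2** *Consider the sum problem in an arbitrary rooted tree.*

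*(a) Assigning the demands in nonincreasing order along the heavy-first order takes $O(n\log n)$ operations and costs at most $\Lambda$ times the optimum.*

*(b) Algorithm $\mathcal A_C$ takes $n^{O(C)}$ operations, and its assignment costs at most $1+\Lambda/C$ times the optimum.*

*Proof* (a) By Lemmas 1 and 3 the cost is at most $\Lambda\sum_k g_k$. Every assignment costs at least $\sum_k g_k$. The running time is that of sorting.

(b) Each vertex is a union of at most $C$ subtrees, so there are at most $(2n)^C$ vertices. This gives the running time.

Let $S_0\subset\dots\subset S_n$ be an optimal chain. Its members with $c(S_k)\le C$ include $S_0$ and $S_n$, and form a path in the graph. Let $(R_k)$ be the chain of this path. If $c(S_k)\le C$, then $R_k=S_k$. Otherwise Lemma 4 gives

$$c(R_k)\le C+\Lambda\le(1+\Lambda/C)\,c(S_k).$$

Multiply by $g_k$ and sum over $k$. The shortest path is no longer than this one. □

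The assignment in (a) is monotonic in the drawing that places heavier sons to the right. For fixed $d$ and $\varepsilon>0$, a large constant $C$ in (b) gives ratio $1+\varepsilon\log_2 n$ in polynomial time. Taking $C=\lceil\Lambda/\varepsilon\rceil$ gives ratio $1+\varepsilon$ in time $n^{O(\log n/\varepsilon)}$.

## 5 Limits on optimizing the assignment subject to sum constraints

We next show that the logarithmic ratio cannot be avoided in polynomial time. We use ETH through the following consequence (Impagliazzo et al. 2001): for some $\eta>0$, 3-colorability of $m$-vertex graphs cannot be decided in time $O(2^{\eta m})$.

The construction makes the sizes of subtrees encode a clique problem. Let $\operatorname{ones}(z)$ be the number of ones in the binary expansion of an integer $z\ge0$. It is subadditive, so a sum of $m$ powers of two has at most $m$ ones. We also use the classical fact (see Stolarsky 1980) that

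$$\operatorname{ones}(z)\ge D\quad\text{for every positive multiple }z\text{ of }2^D-1.\tag{5}$$

Indeed, if $z\ge2^D$, write $z=a2^D+b$ with $0\le b<2^D$. Then $a+b$ is a smaller positive multiple with no more ones. Repeating this step ends at $2^D-1$.

**Vectors.** Let $G$ be a graph on the vertices $1,\dots,N$ with at least one edge, and let $\kappa\ge2$. We use the standard vertex-and-edge selection encoding (Fellows et al. 2009). There are $J=\kappa(\kappa-1)$ coordinates, indexed by the ordered pairs $(a,b)$ of distinct elements of $\{1,\dots,\kappa\}$. There are $q=\kappa+\binom\kappa2$ types of vectors, with all unspecified entries zero.

* Type $a$ has one vector for each vertex $u$. Its entry is $u$ in every coordinate $(a,b)$.
* Type $\{a,b\}$, where $a<b$, has one vector for each ordered pair $(u,u')$ of adjacent vertices. Its entries are $N-u$ in coordinate $(a,b)$ and $N-u'$ in coordinate $(b,a)$.

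One can choose a vector of each type with total $(N,\dots,N)$ if and only if $G$ has a $\kappa$-clique. Renumber the types $1,\dots,q$ and the coordinates $1,\dots,J$.

**Numbers.** Let $D\ge1$ be an integer. Put $P=qJ$, $\beta=\lceil\log_2P\rceil$ and $W=D+1+\beta$. Number the pairs $(i,j)$ of a type and a coordinate bijectively by $r(i,j)\in\{0,\dots,P-1\}$. Define the *markers* $M_{ij}$ and the unit $U$ by

$$M_{ij}=(2^{D+1}-1)\,2^{r(i,j)W},\qquad U=(2^D-1)\,2^{PW}.$$

The markers occupy disjoint bit positions, and their total is below $2^{PW}$. Let $H$ be the least power of two exceeding $JNU+2^{PW}$. For $1\le j\le J$ put

$$t_j=qjH+jNU+\sum_{i=1}^q\sum_{j'\le j}M_{ij'},\qquad\text{so that}\qquad t_j<(qj+1)H.\tag{6}$$

Let $Q$ be the least power of two exceeding $t_J$.

**The tree.** For each vector $x$ of type $i$, form a list of powers of two in $J$ stages. Stage $j$ consists of $H$, then the terms of the binary expansion of $x_jU$, and then the terms of the binary expansion of $M_{ij}$. Append $Q$ after stage $J$.

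The list defines a *branch* with one *spine node* per term. The first spine node is the root of a complete binary tree of size $H$. Each later spine node has two sons: the previous spine node, and the root of a complete binary tree whose size is the next term. Join the roots of all branches by any binary tree.

The size of a spine node is the sum of the corresponding prefix of its list. Every other node of a branch has a size that is a power of two. The branch roots and the joining nodes have size greater than $t_J$.

**The demands.** With $t_0=0$, take $t_j-t_{j-1}$ demands of value $J+1-j$ for each $j$. All remaining demands are 0. By Lemma 1,

$$\Delta^+(\pi)=\sum_{j=1}^J c(S_{t_j}).\tag{7}$$

There are at most $qN^2$ branches, each of size at most $3(P+1)H$, and $H\le2JN2^{D+PW}$. Therefore

$$N\le n\le6P(P+1)N^3\,2^{D+PW}.\tag{8}$$

The instance can be built in time polynomial in $n$.

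**Lemma 5** *If $G$ has a $\kappa$-clique, the optimal cost is at most $P$. Otherwise it is at least $D$.*

*Proof* Suppose vectors of the $q$ types sum to $(N,\dots,N)$. In their branches, take the $q$ spine nodes that end stage $j$. Their subtrees have total size $t_j$, and their union grows with $j$. Extend these $J$ unions to a full chain. By (7) its cost is at most $qJ=P$.

Conversely, suppose an assignment costs less than $D$. We construct a clique in three steps.

Fix $j$. Then $S_{t_j}$ has fewer than $D$ blocks, none of which is rooted at a branch root or a joining node. Call a block a *spine block* if its root is a spine node. Let $X$ be the total size of the spine blocks, and put $z=t_j-X$. All other blocks have sizes that are powers of two, so

$$z\ge0,\qquad\operatorname{ones}(z)<D.\tag{9}$$

Each spine block has size at least $H$. By (6), there are at most $qj\le P$ spine blocks.

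*Step 1: for every type $i$, the prefix of some spine block contains a term of $M_{ij}$.*

Suppose not. Put $a=r(i,j)W$ and work modulo $2^{a+D+1}$. The number $H$, the terms of the numbers $x_{j'}U$, and the terms of higher-numbered markers all vanish. In any one list, the terms of lower-numbered markers total less than $2^{a-\beta}$. Hence $X\equiv\xi$ for some $0\le\xi<P2^{a-\beta}\le2^a$.

Similarly, $t_j\equiv M_{ij}+\xi'$ for some $0\le\xi'<2^a$. Since $M_{ij}=2^{a+D+1}-2^a$, we obtain

$$z\equiv M_{ij}+\xi'-\xi,\qquad 2^{a+D+1}-2^{a+1}<M_{ij}+\xi'-\xi<2^{a+D+1}.$$

Thus bits $a+1,\dots,a+D$ of $z$ are all ones, contrary to (9).

*Step 2: there is exactly one spine block of each type, and the vectors $x^1,\dots,x^q$ of their branches satisfy*

$$\sum_{i=1}^q\sum_{j'\le j}x^i_{j'}=jN.\tag{10}$$

Step 1 gives $q$ spine blocks of different types, each containing $j$ terms $H$. By (6) there is no further spine block. For the same reason none of the $q$ prefixes goes beyond stage $j$, since the next term is $H$ or $Q$. So the prefix of type $i$ consists of stages $1,\dots,j$, except possibly for some terms of $M_{ij}$.

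Let $\sigma$ be the left side of (10), and let $e$ be the total of the missing marker terms. Then

$$z=(jN-\sigma)U+e,\qquad 0\le e<2^{PW}\le U.$$

As $z\ge0$, we have $\sigma\le jN$. If $\sigma<jN$, then $\lfloor z/2^{PW}\rfloor$ is a positive multiple of $2^D-1$. By (5) this contradicts (9), and (10) follows.

*Step 3: the vectors $x^i$ do not depend on $j$.*

For $j<J$, the spine block of type $i$ in $S_{t_j}$ lies in a block of $S_{t_{j+1}}$. The root of the latter is the same node or an ancestor of it, and is not a joining node. It is therefore a spine node of the same branch. By Step 2 it is the root of the unique spine block of type $i$ in $S_{t_{j+1}}$.

Taking differences of (10) for consecutive $j$ now gives $\sum_i x^i=(N,\dots,N)$. Hence $G$ has a $\kappa$-clique. □

For unbounded degrees we use 3-Partition. Its input consists of positive integers $a_1,\dots,a_{3m},B$ with $B/4<a_i<B/2$ and $\sum a_i=mB$. The question is whether the $a_i$ split into $m$ groups of sum $B$, which must then be triples. It is NP-complete even in unary (Garey and Johnson 1979). Scaling it to obtain a polynomial gap is a known device, used for tree partitioning by Feldmann and Foschini (2015).

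**Theorem 3** *The following hold for the assignment of demands in the sum problem.*

*(a) Under ETH, no polynomial-time algorithm has ratio $o(\log n)$ in binary trees.*

*(b) Under ETH, for every $0\le\gamma<1/8$, no algorithm with running time $n^{O((\log n)^\gamma)}$ has a constant ratio in binary trees.*

*(c) Unless $\mathrm P=\mathrm{NP}$, for every $\varepsilon>0$, no polynomial-time algorithm has ratio $n^{1-\varepsilon}$ in trees of height two.*

*Proof* By Lemma 5, an algorithm of ratio $\alpha$ with $\alpha P<D$ decides whether $G$ has a $\kappa$-clique: compare the cost of its output with $D$.

We combine this with the usual reduction from 3-coloring (cf. Chen et al. 2006). Split the $m$ vertices of a graph into $\kappa$ nearly equal groups. The vertices of $G$ are the proper 3-colorings of single groups. Two of them are adjacent if they color different groups and together are proper. Then $N\le\kappa3^{\lceil m/\kappa\rceil}$, and $G$ has a $\kappa$-clique exactly when the original graph is 3-colorable.

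(a) Suppose $\alpha(n)=o(\log n)$. Fix $\kappa$ and take $D=\lceil(\log_2N)/P\rceil$. By (8), $N\le n=O(N^5)$, with a constant depending on $\kappa$. Hence $\alpha(n)P<D$ for all sufficiently large $N$.

So for every fixed $\kappa$, the $\kappa$-clique problem is decidable in time $O(N^\theta)$, with $\theta$ independent of $\kappa$. Taking $\kappa$ large decides 3-colorability in time $O(2^{\eta m})$ for any prescribed $\eta>0$, contrary to ETH.

(b) Let $\alpha$ be the constant ratio. Take $\kappa=\lceil m^{1/9}\rceil$ and $D=\lfloor\alpha P\rfloor+1$. Since $P\le\kappa^4$, (8) gives

$$\log n=O(m/\kappa+\kappa^8)=O(m^{8/9}).$$

The total time is $2^{O(m^{8(1+\gamma)/9})}=2^{o(m)}$, again contrary to ETH.

(c) Given a 3-Partition instance, fix an integer $p\ge 2$ with $p+1>3/\varepsilon$, and put $K=(mB)^p$. The root has $3m$ sons, and the $i$th son carries $a_iK$ leaves. Thus $n=(mB)^{p+1}$. Each of the demands $1,\dots,m$ occurs $BK$ times, so $\Delta^+=\sum_{j=1}^m c(S_{jBK})$.

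A valid partition gives cost at most $\sum_{j=1}^m3j\le(mB)^2$. If none exists, then under every assignment some $S_{jBK}$ is not a union of subtrees of the sons. The number of its leaves in partly covered sons is then a positive multiple of $K$. Each such leaf is a block by itself, so the cost is at least $K$. The gap is at least $(mB)^{p-2}>n^{1-\varepsilon}$. □

Part (a) needs only the assumption that no single exponent $\theta$ works for the $\kappa$-clique problem for all $\kappa$. This is the nonuniform version of $\mathrm{FPT}\ne\mathrm{W}[1]$.

Together, Theorems 2(b) and 3(a) locate the threshold under ETH for each fixed degree bound $d\ge2$. Polynomial time suffices for ratio $1+\varepsilon\log_2n$ with any fixed $\varepsilon>0$, and for no ratio $o(\log n)$.

## 6 Limits on optimizing the assignment subject to product constraints

Theorem 1 covers product constraints, but Theorem 2 has no counterpart for them. Let $|T|$ be the number of nodes. Demands are written in binary, and nodes with one son are allowed.

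**Theorem 4** *Let $p$ be a polynomial with nonnegative integer coefficients. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm finds an assignment within factor $2^{p(|T|)}$ of the optimum in the product problem, even if every node has at most two sons.*

*Proof* Take a unary 3-Partition instance. For each $i$, take a binary tree $T_i$ with $a_i$ leaves and height less than $B$. Place a path of $L=2mB$ new nodes above its root, and join the tops of these paths by a binary tree. Put $s=p(|T|)+|T|$. For $j=1,\dots,m$, create $B$ demands of value $2^{jLs}$. The instance has polynomial size.

Suppose a valid partition exists. Give the $j$th demand value to the trees of the $j$th triple, put weight $2^{js}$ on each of their path nodes, and put weight 1 everywhere else. The cost is at most $|T|2^{ms}$.

Now consider any assignment that gives some $T_i$ two different demands. Their ratio is at least $2^{Ls}$. The path product at the root of $T_i$ is at most the smaller demand. On the way to the larger demand there are fewer than $B$ further nodes, and their weights have product at least $2^{Ls}$. One of these weights is therefore at least

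$$2^{Ls/B}=2^{2ms}>2^{p(|T|)}\,|T|\,2^{ms}.$$

So if a valid partition exists, the algorithm must return an assignment that is constant on every $T_i$. Conversely, any such assignment defines a valid partition. Checking the output thus decides 3-Partition. □

## Conclusions

Monotonic assignment is optimal in level-regular trees for all convex costs that depend on the level, and in particular for the true optimum under product constraints. In irregular trees it can fail in every drawing. For the sum problem with bounded degrees, it still attains the best polynomial-time ratio up to a constant factor, assuming ETH, while quasi-polynomial time allows any fixed ratio above 1. It remains open whether a constant ratio in binary trees requires time $n^{\Omega(\log n)}$.
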